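\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Low-rank Cascades Must Grow or Freeze}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-order diffusion and flow models learn acceleration and jerk along with velocity. Cascading low-rank fitting (Song, 2026) does this with one shared weight matrix and one low-rank adapter per order. The adapters are the successive derivatives of a single matrix function $L(t)$, so the cost of the method depends on how the ranks of these derivatives behave. The ranks were known to stay small under one sufficient condition, and to grow in examples.

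We determine when they can stay small. Let $L$ be analytic of rank $r$. We prove that if the $m$-th derivative has rank at most $m$, for even one $m\geq1$, then $L(t)=UA(t)+B(t)V^\top$ with \emph{constant} matrices $U,V$ that have fewer than $3rm$ columns in total. In particular, if all derivatives have rank at most $r$, then $2r^2$ columns suffice. Both bounds are independent of the dimension and optimal up to a constant factor, and they are stable under small errors. Thus the adapter ranks grow at least linearly with the order, unless the whole cascade is a single adapter with frozen factors.

We also determine exactly which rank patterns occur for three consecutive orders. The answer is governed by a sharp Landau-type inequality, $\rank L'\leq \rank L+\sqrt{\rank L\cdot\rank L''}$, and it requires infinitely many linear inequalities.
\end{abstract}

\section{Introduction}

Latent diffusion \cite{rbl22} and flow matching \cite{lcb23,lgl23} generate data by following a trajectory that starts from noise. High-order variants \cite{shl25} learn several time derivatives of this trajectory, and a separate network for each derivative is expensive. Song \cite{s26} proposed to share one weight matrix and to pass from each order to the next by a low-rank adapter in the sense of LoRA \cite{hsw22}. For a matrix function $W(t)$, the $i$-th adapter of this \emph{cascade} is
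\[
L_i=W^{(i-1)}-W^{(i)}=L_1^{(i-1)},\qquad r_i=\rank L_i .
\]
The analysis in \cite{s26} is built around two questions: when do the ranks $r_i$ stay small, and which patterns $(r_1,r_2,\dots)$ can occur? On the first, \cite{s26} gives a sufficient condition, linear decomposability, which asks that $L_1$ be a combination of $r_1$ constant rank-one matrices. It also gives an example with $r_i=i$. On the second, it derives the Leibniz bounds $r_j\leq(j-i+1)r_i$ for $i<j$. We answer the first question for all orders, up to a constant factor, and the second exactly for three orders.

Throughout, matrix functions are $n\times n$ and real-analytic on an open interval. We write $K$ for the field of quotients of analytic functions on that interval, and $\partial$ for the derivative in $t$. The rank of a matrix function is its rank over $K$, which is its rank at a generic $t$. We identify $uv^\top$ with $u\otimes v$.

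\begin{definition}[frozen rank]
The frozen rank $\phi(L)$ is the least $a+b$ such that $L(t)=UA(t)+B(t)V^\top$ for constant matrices $U\in\R^{n\times a}$, $V\in\R^{n\times b}$ and analytic matrix functions $A,B$.
\end{definition}

Equivalently, after constant changes of basis, the nonzero entries of $L$ are covered by $\phi(L)$ rows and columns. Each of the two summands is an adapter with one frozen factor, as in \cite{zzs23}. Every derivative of $L$, and every linear combination of values of $L$, has rank at most $\phi(L)$. Our main theorem is a converse.

\begin{theorem}[grow or freeze]\label{thm:main}
Let $r,m\geq1$, and let $\D=\partial^m+\sum_{i<m}c_i(t)\partial^i$ have scalar analytic coefficients. If $\rank L\leq r$ and $\rank \D L\leq m$, then
\[
\phi(L)\leq\beta(r,m):=\min\{r(r+m-1),\ m(2r+m-1)\}<3rm .
\]
In particular, $R=\max_{i\geq0}\rank L^{(i)}$ satisfies $R\leq\phi(L)\leq 2R^2-R$.
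\end{theorem}

All three features of the statement are sharp (Lemmas~\ref{lem:sharp1} and~\ref{lem:sharp2}). The bound $3rm$ cannot be lowered below $rm/2$. The bound $2R^2-R$ cannot be lowered below $R(R+1)/2$. If $\rank\D L=m+1$ is allowed, there is no bound at all. For cascades the theorem reads as follows.

\begin{corollary}[cost of a cascade]\label{cor:cascade}
Suppose $r_1\geq1$. Let $w$ be the least total number of columns of $U$ and $V$ in a representation $W(t)=e^tC+UA(t)+B(t)V^\top$ with $C,U,V$ constant.
\begin{enumerate}
\item For every $1\leq i\leq 1+w/(3r_1)$ we have $r_i\geq i$, and also $\rank(W-W^{(i)})\geq i$.
\item If $r_1\geq r_2\geq\dots\geq r_{r_1+1}$, then $w\leq 2r_1^2-r_1$.
\item If $r_1=1$, then $r_i=i$ for every $1\leq i\leq w$.
\end{enumerate}
\end{corollary}

\begin{proof}
Applying $1-\partial$ to a representation of $W$ gives $\phi(L_1)\leq w$. Conversely, let $L_1=UA_0+B_0V^\top$, and solve $A-A'=A_0$ and $B-B'=B_0$. Then $W-UA-BV^\top$ equals its own derivative, so it is $e^tC$. Hence $w=\phi(L_1)$.

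The case $i=1$ is trivial. For $i\geq2$ we have $L_i=\partial^{i-1}L_1$ and $W-W^{(i)}=(1+\partial+\dots+\partial^{i-1})L_1$, so the first part is Theorem~\ref{thm:main} with $m=i-1$. The second part is the case $m=r_1$. The third follows from $\beta(1,m)=m$ and the Leibniz bound $r_i\leq ir_1$.
\end{proof}

So the example $r_i=i$ of \cite{s26} has the slowest growth that an unfrozen trajectory can have. In the range of the first part, $k$ orders cost total rank at least $k(k+1)/2$, whether the adapters are cascaded or independent. When the ranks are non-increasing, as \cite{s26} would like, one pair of fixed matrices $U,V$ of width $O(r_1^2)$ serves every order at every time.

Our second theorem lists all rank patterns for velocity, acceleration and jerk.

\begin{theorem}[all patterns of three orders]\label{thm:three}
Let $p,q,s\geq0$ and $n\geq\max\{1,p,q,s\}$ be integers. There is an $n\times n$ matrix function $L$ with $(\rank L,\rank L',\rank L'')=(p,q,s)$ if and only if
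\begin{align}
s&\leq\min\{2q,\ p+2\lfloor q/2\rfloor\},\label{eq:up}\\
(2c+1)(q-p)&\leq p+c(c+1)s\qquad\text{for every integer }c\geq0 .\label{eq:landau}
\end{align}
In particular $q\leq p+\sqrt{ps}$, with equality for the patterns $(c^2,c^2+c,1)$, $c\geq1$.
\end{theorem}

As in Landau's inequality $\|f'\|_\infty\leq 2\sqrt{\|f\|_\infty\|f''\|_\infty}$ \cite{l13}, a small second derivative constrains the first. Lemma~1.8 of \cite{s26} asserts that the Leibniz bounds are sufficient, and Theorem~\ref{thm:three} corrects it. For example, no positive multiple of $(2,4,1)$ occurs. We do not classify the patterns of four or more orders, and we do not close the factor $4$ between $R(R+1)/2$ and $2R^2-R$.

\paragraph{Earlier work and borrowed ideas}
The frozen rank is the non-commutative rank \cite{fr04} of the span of the values of $L$, although we use none of that theory. The closest lower bound we know is due to Al Helal and Lebl \cite{al25}, who extend work of D'Angelo and Lebl. A special case says that a nonzero analytic germ divisible by $(x+y)^m$ has a coefficient matrix of rank at least $m+1$. Lemma~\ref{lem:nilpotent} is a counterpart for truncated polynomials, and we pass to weighted initial forms as they do. Kazhdan and Polishchuk \cite{kp21} prove dimension-free rigidity under a bounded-rank hypothesis in a different setting, that of group actions.

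Our reduction in Section~\ref{sec:graded} adapts Simpson's iterated destabilizing modification \cite{s10}, with a termination argument in the style of the Hungarian method. Section~\ref{sec:sparse} localizes a lemma of Haj\'os \cite{h53} by means of the Lindstr\"om--Gessel--Viennot lemma \cite{gv85}. The extremal examples for Theorem~\ref{thm:three} are built from Calogero--Moser pairs, that is, matrices whose commutator differs from the identity by rank one \cite{w98}.

\subsection{Reduction to a graded problem}\label{sec:graded}

We first replace differentiation by multiplication by $x+y$, where $x$ acts on the columns of a matrix and $y$ acts on its rows. It is easy to do this without increasing any rank. The difficulty is to do it without decreasing the frozen rank.

\begin{definition}[graded model]
A graded model consists of finite-dimensional $\Z$-graded $K$-vector spaces $M$ and $N$, linear maps $x:M\to M$ and $y:N\to N$ of degree $1$, and an element $X\in M\otimes N$ of degree $0$. On $M\otimes N$ we write $x$ for $x\otimes1$ and $y$ for $1\otimes y$. A cover of $Y\in M\otimes N$ is a pair of graded subspaces $M'\subseteq M$ and $N'\subseteq N$ such that
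\[
xM'\subseteq M',\qquad yN'\subseteq N',\qquad Y\in M'\otimes N+M\otimes N' .
\]
Its size is $\dim M'+\dim N'$.
\end{definition}

\begin{lemma}[graded reduction]\label{lem:graded}
For every $L$ there is a graded model with the following properties.
\begin{enumerate}
\item We have $\rank\,(x+y)^mX\leq\rank\D L$ for every $m\geq0$ and every $\D=\partial^m+\sum_{i<m}c_i(t)\partial^i$.
\item Every cover of $X$ has size at least $\phi(L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\phi=\phi(L)$, so that $\phi\leq n$. A \emph{filtration} is an increasing chain $(E_a)_{a\in\Z}$ of $K$-subspaces of $K^n$ that is zero for $a\ll0$, is $K^n$ for $a\gg0$, and satisfies $\partial E_a\subseteq E_{a+1}$. It has an adapted basis $e_1,\dots,e_n$ with integer weights $a_1,\dots,a_n$, meaning that $E_a$ is spanned by the $e_i$ with $a_i\leq a$. The multiset of weights depends only on the filtration. Given a second filtration $(F_b)$ with adapted basis $f_j$ and weights $b_j$, let
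\[
T_d=\sum_{a+b=d}E_a\otimes F_b=\mathrm{span}_K\{e_i\otimes f_j:a_i+b_j\leq d\}.
\]
Then $\partial T_d\subseteq T_{d+1}$. Call the pair of filtrations \emph{admissible} if $L\in T_0$. The pair with all weights zero is admissible.

\textbf{Every admissible pair gives the first property.}
Let $M=\bigoplus_a E_a/E_{a-1}$ and $N=\bigoplus_b F_b/F_{b-1}$. The derivative induces maps $x$ and $y$ of degree $1$. They are $K$-linear, because $\partial(ge)-g\,\partial e=g'e\in E_a$ for $g\in K$ and $e\in E_a$. The quotient $T_d/T_{d-1}$ is the degree-$d$ part of $M\otimes N$, and by the product rule $\partial$ induces $x+y$ on it. Let $X$ be the class of $L$ in $T_0/T_{-1}$. Then $\D L\in T_m$, and its class modulo $T_{m-1}$ is $(x+y)^mX$.

Passing to the class does not increase rank. Indeed, let $Y=\sum Y_{ij}e_i\otimes f_j\in T_d$. The polynomial matrix $(z^{d-a_i-b_j}Y_{ij})$ has the rank of $Y$ for $z\neq0$, and at $z=0$ it is the matrix of the class of $Y$.

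\textbf{A bounded potential.}
Let $\Psi$ be the sum of the $\phi$ smallest weights $a_i$ and the $\phi$ smallest weights $b_j$. The $K$-span of all derivatives of $L$ is finite-dimensional, so it is spanned by $L,\dots,L^{(h)}$ for some $h$. Hence all derivatives of $L$ lie in $T_h$, for every admissible pair.

Consider the bipartite graph with edges $\{(i,j):a_i+b_j\leq h\}$, and let $(I,J)$ be a vertex cover. Choose a point $t_0$ at which the $e_i$ and the $f_j$ have no poles and form two bases of $\R^n$. Write $L(t)$ in the constant basis $e_i(t_0)\otimes f_j(t_0)$. For $i\notin I$ and $j\notin J$, the $(i,j)$ entry vanishes at $t_0$ together with all its derivatives. By analyticity it vanishes identically, so $|I|+|J|\geq\phi$. By K\H{o}nig's theorem, the graph has a matching of size $\phi$. Summing $a_i+b_j\leq h$ over this matching gives $\Psi\leq\phi h$. We may therefore fix an admissible pair that maximizes the integer $\Psi$.

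\textbf{A maximizing pair gives the second property.}
Let $(M',N')$ be a cover of $X$. Let $E'_a\subseteq E_a$ be the preimage of the degree-$a$ part of $M'$, and define $F'_b\subseteq F_b$ in the same way. Then $E_{a-1}\subseteq E'_a\subseteq E_a$, and $xM'\subseteq M'$ says that $\partial E'_a\subseteq E'_{a+1}$. The same holds for $F'_b$. Thus
\[
\widetilde E_a=E'_a,\qquad \widetilde F_b=F'_{b+1}
\]
are filtrations. Choose the adapted bases so that the classes of $(e_i)_{i\in I}$ form a basis of $M'$ and the classes of $(f_j)_{j\in J}$ form a basis of $N'$, for suitable sets $I,J$. The new weights are
\[
\widetilde a_i=a_i+\mathbf 1[i\notin I],\qquad \widetilde b_j=b_j-\mathbf 1[j\in J].
\]
Suppose that the coefficient of $e_i\otimes f_j$ in $L$ is nonzero. Then either $a_i+b_j\leq-1$, or $a_i+b_j=0$ and at least one of $i\in I$, $j\in J$ holds. In each case $\widetilde a_i+\widetilde b_j\leq0$, so the new pair is admissible.

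Every sum of $\phi$ of the weights $a_i$ has increased by at least $\phi-|I|$. Every sum of $\phi$ of the weights $b_j$ has decreased by at most $|J|$. Since $\Psi$ was maximal, $\phi-|I|-|J|\leq0$.
\end{proof}

\subsection{Sparse multiples of \texorpdfstring{$(1+z)^m$}{a binomial power}}\label{sec:sparse}

In a graded model, rank bounds become bounds on the number of terms of polynomials. We recall two classical facts, with their short proofs. All coefficients lie in a field of characteristic zero.

\begin{fact}[Haj\'os \cite{h53}]\label{fac:hajos}
A nonzero Laurent polynomial divisible by $(1+z)^m$ has at least $m+1$ terms.
\end{fact}

\begin{proof}
If $G=\sum_cG_cz^c$ is divisible by $(1+z)^m$, then $\sum_c(-1)^cG_c\,c^i=0$ for $0\leq i<m$. This Vandermonde system has no nonzero solution with at most $m$ terms.
\end{proof}

\begin{fact}[binomial determinants]\label{fac:gv}
Let $s_1<\dots<s_k$ and $c_1<\dots<c_k$ be integers with $0\leq c_i-s_i\leq m$ for all $i$. Then $\det\big(\binom{m}{c_i-s_l}\big)_{i,l}>0$.
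\end{fact}

\begin{proof}
The $(i,l)$ entry counts lattice paths from $(s_l,0)$ to $(c_i,m)$ with steps $(0,1)$ and $(1,1)$. Vertex-disjoint paths keep their left-to-right order. By the Lindstr\"om--Gessel--Viennot lemma \cite{gv85}, the determinant is therefore the number of vertex-disjoint families that join $(s_i,0)$ to $(c_i,m)$ for all $i$. The paths $h\mapsto(\min\{s_i+h,c_i\},h)$ form such a family.
\end{proof}

Our polynomials will be truncated, so we need to find the $m+1$ terms in a prescribed window. The next lemma finds them in a window whose length is linear in $r$ and $m$.

\begin{lemma}[local Haj\'os lemma]\label{lem:local}
Let $g=\sum_s g_sz^s$ be a Laurent polynomial with at most $r$ terms, and let $g_a\neq0$. Then $G=(1+z)^mg$ has at least $m+1$ terms with exponents in $[a-r+1,\ a+m+r-1]$.
\end{lemma}

\begin{proof}
We may assume $a=0$. Let $S$ be the support of $g$, let $T=S+\{0,\dots,m\}$, and let $Z=\{c\in T:G_c=0\}$. We claim that $|Z|\leq r-1$.

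Join $c\in Z$ to $s\in S$ when $0\leq c-s\leq m$, and write $\Gamma(Z')$ for the set of neighbors of $Z'\subseteq Z$. Every $c\in Z$ has a neighbor. Suppose $|Z|\geq|S|$. Then there is an inclusion-minimal nonempty $Z'\subseteq Z$ with $|\Gamma(Z')|\leq|Z'|$. Every nonempty proper subset of $Z'$ has more neighbors than elements. It follows that $|\Gamma(Z')|=|Z'|$, and Hall's theorem matches $Z'$ with $\Gamma(Z')$. List these two sets increasingly as $(c_i)$ and $(s_i)$. The inequalities $s\leq c\leq s+m$ hold along a bijection, so they also hold for each pair $(s_i,c_i)$. Now
\[
0=G_{c_i}=\sum_l\binom{m}{c_i-s_l}g_{s_l}\qquad\text{for all }i,
\]
and Fact~\ref{fac:gv} gives $g_{s_l}=0$. This contradicts $s_l\in S$ and proves the claim.

Let $J$ be the maximal interval of integers in $T$ that contains $[0,m]$. Suppose first that $J\subseteq[-r+1,m+r-1]$. Each interval $[s,s+m]$ with $s\in S$ lies in $J$ or is disjoint from it. Hence the part of $G$ supported on $J$ is $(1+z)^m\sum_{s\in J}g_sz^s\neq0$, and Fact~\ref{fac:hajos} applies. Otherwise $J$ contains $[0,m+r-1]$ or $[-r+1,m]$. That interval has $m+r$ elements, and at most $r-1$ of them lie in $Z$.
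\end{proof}

\subsection{Rank growth of unfrozen matrices}

We now transfer Lemma~\ref{lem:local} to graded models and use it to build small covers.

\begin{lemma}[nilpotency]\label{lem:nilpotent}
Let $r,m\geq1$. In a graded model with $\rank X\leq r$ and $\rank\,(x+y)^mX\leq m$, we have $x^jy^jX=0$ for $j=r+m-1$.
\end{lemma}

\begin{proof}
Choose homogeneous Jordan bases for $x$ and $y$. They split $M\otimes N$ into blocks of the form $K[x,y]/(x^p,y^q)$, one for each pair of Jordan chains. In each block, a homogeneous element of $M\otimes N$ is a homogeneous polynomial. Its terms lie in distinct rows and distinct columns, so their number is at most the rank of the element.

Let $\sum_ag_ax^ay^{d-a}$ be the component of $X$ in one block, written with nonvanishing monomials only. Then $g=\sum_a g_az^a$ has at most $r$ terms. Suppose that $x^jy^j$ does not kill this component. Then some $g_a\neq0$ has $a+j<p$ and $d-a+j<q$.

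The component of $(x+y)^mX$ is $\sum_cG_cx^cy^{d+m-c}$, where $G=(1+z)^mg$. For $c\in[a-r+1,a+m+r-1]$ we have
\[
c\leq a+j<p\qquad\text{and}\qquad d+m-c\leq d-a+j<q .
\]
So the $m+1$ terms given by Lemma~\ref{lem:local} all survive in the block. This contradicts $\rank\,(x+y)^mX\leq m$.
\end{proof}

\begin{lemma}[covers from nilpotency]\label{lem:cover}
If $Y\in M\otimes N$ is homogeneous of rank $\rho$ and $x^jy^jY=0$, then $Y$ has a cover of size at most $\rho j$.
\end{lemma}

\begin{proof}
The column space of $Y$ is a graded subspace of $M$. Choose a homogeneous basis $u_1,\dots,u_\rho$ of it such that $u_1,\dots,u_k$ span its intersection with $\ker x^j$. Then $Y=\sum_iu_i\otimes v_i$ with homogeneous $v_i$. We have $0=\sum_{i>k}x^ju_i\otimes y^jv_i$, and the vectors $x^ju_i$ with $i>k$ are independent. Hence $y^jv_i=0$ for $i>k$. Let $M'$ be spanned by the $x^lu_i$ with $i\leq k$, and let $N'$ be spanned by the $y^lv_i$ with $i>k$, where $0\leq l<j$. This is the required cover.
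\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the graded model of Lemma~\ref{lem:graded}, and put $j=r+m-1$. Lemma~\ref{lem:nilpotent} gives $x^jy^jX=0$. By Lemma~\ref{lem:cover}, $X$ has a cover of size at most $rj$. Thus $\phi(L)\leq r(r+m-1)$.

The element $(x+y)^mX$ is also killed by $x^jy^j$, so it has a cover $(M',N')$ of size at most $mj$. Let $\overline X$ be the image of $X$ in $(M/M')\otimes(N/N')$, and let $H$ be its column space. Since $(x+y)^m\overline X=0$, we have
\[
x^m\overline X=-\sum_{l<m}\binom ml x^ly^{m-l}\overline X .
\]
Hence $H+xH+\dots+x^{m-1}H$ is invariant under $x$. It is graded and has dimension at most $rm$. Its preimage in $M$, together with $N'$, is a cover of $X$. Thus $\phi(L)\leq mj+rm=m(2r+m-1)$.

The first bound is less than $2rm$ when $r\leq m$, and the second is less than $3rm$ when $m\leq r$. For the last statement, take $r=m=R$ and $\D=\partial^R$; the case $R=0$ is trivial.
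\end{proof}

\paragraph{The bounds are optimal}
The first example uses the polynomial outer products of \cite{s26}.

\begin{lemma}[negative result, two prescribed ranks]\label{lem:sharp1}
For all $r,m\geq1$ there is an $L$ with $\rank L=r$, $L^{(m)}=0$ and $\phi(L)\geq rm/2$. For every $n$ there is an $L$ with $\phi(L)=n$ and $\rank L^{(m)}\leq m+1$ for all $m\geq0$.
\end{lemma}

\begin{proof}
The matrix $H_n=(t^{a+b})_{0\leq a,b<n}$ has rank one and degree $2n-2$. Its coefficient of $t^{n-1}$ is invertible. For the first statement, take the direct sum of $r$ copies of $H_{\lceil m/2\rceil}$. For the second, take $H_n$ and use the Leibniz rule.
\end{proof}

A linearly decomposable matrix has frozen rank equal to its rank. One might therefore expect $\phi(L)=O(r)$ when all derivatives have rank $r$. The second example shows that the quadratic loss is real.

\begin{lemma}[negative result, constant rank pattern]\label{lem:sharp2}
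For every $r\geq1$ there is an $L$ with $\rank L^{(i)}=r$ for all $i\geq0$ and $\phi(L)=r(r+1)/2$.
\end{lemma}

\begin{proof}
Let $n=r(r+1)/2$ and $v(t)=(e^{t},e^{2t},\dots,e^{nt})$. Let $L$ be the $n\times n$ matrix with rows
\[
t^kv^{(l)}(t),\qquad 0\leq k\leq l<r .
\]
The $i$-th derivative of this row is a $K$-linear combination of the vectors $v^{(i+l-h)}$ with $0\leq h\leq\min\{i,k\}$. Since $k\leq l$, all rows of $L^{(i)}$ lie in the span of $v^{(i)},\dots,v^{(i+r-1)}$. These $r$ vectors are independent, and they are the rows with $k=0$. So $\rank L^{(i)}=r$.

The entry of $L$ in row $(k,l)$ and column $\nu$ is $\nu^l\,t^ke^{\nu t}$. Partition the columns into sets $S_0,\dots,S_{r-1}$ with $|S_k|=r-k$. The functions $t^ke^{\nu t}$ are linearly independent over $\R$. Hence some linear combination of point evaluations sends $t^ke^{\nu t}$ to $\mathbf 1[\nu\in S_k]$, for all $k<r$ and $\nu\leq n$. Applied to $L$, it gives a block-diagonal matrix with blocks $(\nu^l)_{k\leq l<r,\ \nu\in S_k}$. These blocks are rescaled Vandermonde matrices. So a linear combination of values of $L$ is invertible, and $\phi(L)=n$.
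\end{proof}

\subsection{Rank patterns of three consecutive derivatives}

We begin with the interpolation inequality, which holds at every order.

\begin{lemma}[Landau inequality for rank]\label{lem:landau}
Let $m\geq2$, and let $p,q,s$ be the ranks of $L$, $L^{(m-1)}$, $L^{(m)}$. For every integer $c\geq0$,
\[
(2c+1)(q-p)\leq(m-1)p+c(c+1)s .
\]
Consequently $q\leq p+\sqrt{(m-1)ps}$.
\end{lemma}

\begin{proof}
The Taylor map $\tau(f)=\sum_jf^{(j)}z^j/j!$ is a ring homomorphism $K\to K[[z]]$ that turns $\partial$ into the derivative in $z$. Put $h=m+2c$. For an $n\times n$ matrix $F$ over $K[[z]]$, let $\ell(F)$ be the rank over $K$ of multiplication by $F$ on $(K[z]/(z^h))^n$. Write $\tau(L)=P+Q$, where $P$ collects the terms of degree less than $m$. Then $\ell(P)\leq\ell(\tau(L))+\ell(Q)$, and we estimate the three terms.

\textbf{The whole series.} The matrix $L$ factors through $K^p$, so $\tau(L)$ factors through $K[[z]]^p$. Thus $\ell(\tau(L))\leq hp$.

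\textbf{The polynomial part.} The coefficient of $z^{m-1}$ in $P$ is $L^{(m-1)}/(m-1)!$. Fix a $q$-dimensional complement of its kernel. Take a nonzero polynomial of degree at most $2c$ with coefficients in this complement. Multiplying it by $P$ gives a nonzero polynomial of degree less than $h$. Thus $\ell(P)\geq(2c+1)q$.

\textbf{The remainder.} Write $L^{(m)}=AB^\top$ with $A,B\in K^{n\times s}$. Let $\tau(A)=\sum_aA_az^a$ and $\tau(B)=\sum_bB_bz^b$. Integrating $m$ times in $z$ gives
\[
Q=\sum_{a,b\geq0}\kappa_{a+b}\,z^{m+a+b}A_aB_b^\top,\qquad\kappa_d=\frac{d!}{(d+m)!}.
\]
For $v=\sum_iv_iz^i$, we group the terms of $Qv$ by $e=b+i$:
\[
Qv\equiv\sum_{e=0}^{2c-1}\Big(\sum_{a=0}^{2c-e-1}z^{m+e+a}A_a\sum_{b=0}^{e}\kappa_{a+b}B_b^\top v_{e-b}\Big)\pmod{z^h}.
\]
The $e$-th summand depends on $v$ only through the $e+1$ vectors $B_b^\top v_{e-b}\in K^s$. It takes values in a space of dimension at most $(2c-e)s$. Therefore
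\[
\ell(Q)\leq s\sum_{e=0}^{2c-1}\min\{e+1,\,2c-e\}=c(c+1)s .
\]

Together these estimates give $(2c+1)q\leq(m+2c)p+c(c+1)s$, which is the first claim. If $s=0$, letting $c\to\infty$ gives $q\leq p$. If $s>0$, put $u=\sqrt{(m-1)p/s}$ and $c=\lfloor u\rfloor$. Then $(u-c)(u-c-1)\leq0$, that is, $u^2+c(c+1)\leq(2c+1)u$. Hence $q-p\leq su$.
\end{proof}

For example, $r_1=r_k=1$ forces $r_{k-1}\leq1+\sqrt{k-2}$, whereas the Leibniz bounds allow $r_{k-1}=k-1$. Next we show that each inequality in \eqref{eq:landau} is attained.

\begin{lemma}[positive result, extremal patterns]\label{lem:cm}
For every $c\geq1$ there is an $L$ such that $L,L',L''$ have ranks $(c^2,\ c^2+c,\ 1)$.
\end{lemma}

\begin{proof}
Let $V=\bigoplus_{k=1}^c\R[z]/(z^{2k})$, with generators $e_1,\dots,e_c$, and let $Z$ be multiplication by $z$. Then $\dim V=c^2+c$ and $\rank Z=c^2$. Define a vector $u$ and a linear functional $\lambda$ by
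\[
u=\sum_{k=1}^cz^{k-1}e_k,\qquad \lambda(z^ie_k)=2k\cdot\mathbf 1[i=k].
\]

We claim that $\tr T=\lambda(TZu)$ for every $T$ that commutes with $Z$. Such maps are spanned by the $\R[z]$-linear maps that send one generator $e_k$ to $z^je_l$ and the other generators to $0$, where $j\geq\max\{0,2(l-k)\}$. The trace of this map is $2k$ if $l=k$ and $j=0$, and is $0$ otherwise. On the other hand, $\lambda(TZu)=\lambda(z^{k+j}e_l)=2l\cdot\mathbf 1[j=l-k]$. If $j=l-k$, then $j\geq\max\{0,2j\}$, which forces $j=0$ and $l=k$. This proves the claim.

Under the trace pairing, the image of $A\mapsto AZ-ZA$ is the orthogonal complement of the centralizer of $Z$. By the claim, there is an $A$ with $AZ-ZA=I-Zu\lambda$, where $u\lambda$ is the rank-one map $v\mapsto\lambda(v)u$. Put $B=A-u\lambda$, so that $AZ-ZB=I$. Then
\[
L=e^{tA}Ze^{-tB},\qquad L'=e^{tA}e^{-tB},\qquad L''=e^{tA}\,u\lambda\,e^{-tB}
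\]
have the required ranks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
We prove necessity and then sufficiency.

\textbf{Necessity.} Lemma~\ref{lem:landau} with $m=2$ gives \eqref{eq:landau} and $q\leq p+\sqrt{ps}$. The product rule, applied to a rank factorization of $L'$, gives $s\leq2q$.

Write $L=GH^\top$ with $G,H\in K^{n\times p}$. Define $a$ and $b$ by $\rank[G\ \,G']=p+a$ and $\rank[H\ \,H']=p+b$. In bases that extend the columns of $G$ and of $H$, the matrix $L'=G'H^\top+GH'^\top$ has a zero lower-right block, and its off-diagonal blocks have ranks $a$ and $b$. Hence $q\geq a+b$.

The column space of $[G\ \,G']$ is spanned by the columns of $G$ and $a$ further vectors. Adding the derivatives of these $a$ vectors gives a space that contains the columns of $G$, $G'$ and $G''$. It therefore contains the columns of $L''$, so $s\leq p+2a$. Symmetrically $s\leq p+2b$. Since $\min\{a,b\}\leq\lfloor q/2\rfloor$, we obtain \eqref{eq:up}.

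\textbf{Sufficiency.} It is enough to realize $(p,q,s)$ in some dimension. Indeed, multiplying on both sides by generic constant matrices changes the size to $n\times n$ and preserves any rank that is at most $n$. Patterns add under direct sums. We use Lemma~\ref{lem:cm} and the following blocks, whose ranks are checked by differentiating.
\[
\begin{array}{c|l@{\qquad\quad}c|l}
(1,0,0)&1&(1,2,2)&uu^\top,\ u=(1,t^2)^\top\\[2pt]
(1,1,0)&t&(1,2,3)&uu^\top,\ u=(1,t,t^2)^\top\\[2pt]
(1,1,1)&e^t&(2,1,2)&\int_0^tuu^\top,\ u=(1,t)^\top\\[2pt]
(1,2,1)&uu^\top,\ u=(1,t)^\top&(2,2,4)&u'u^\top-uu'^\top,\ u=(1,t,t^2,t^3)^\top
\end{array}
\]
Since $(2,2,3)=(1,2,3)+(1,0,0)$, every $(2,2,\sigma)$ with $0\leq\sigma\leq4$ occurs. Adding such patterns, and one $(1,1,0)$ or $(1,1,1)$ when $d$ is odd, we find that
\begin{equation}\label{eq:diag}
(d,d,\sigma)\ \text{ occurs whenever }\ 0\leq\sigma\leq d+2\lfloor d/2\rfloor .
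\end{equation}
Now let $(p,q,s)$ satisfy \eqref{eq:up} and \eqref{eq:landau}, and put $e=q-p$. Taking $c=0$ in \eqref{eq:landau} gives $e\leq p$.

\emph{Case 1: $e\leq0$.} If $s\leq q+2\lfloor q/2\rfloor$, add $p-q$ copies of $(1,0,0)$ to $(q,q,s)$. Otherwise \eqref{eq:up} forces $q$ to be odd, $s=2q$ and $p>q$. In that case add $(2,1,2)$ and $p-q-1$ copies of $(1,0,0)$ to $(q-1,q-1,2q-2)$.

\emph{Case 2: $0<e\leq s$.} Take $e$ blocks from $(1,2,1)$, $(1,2,2)$, $(1,2,3)$, and one pattern \eqref{eq:diag} with $d=p-e$. The first two ranks are $p$ and $q$. The third can be any integer from $e$ to
\[
3e+(p-e)+2\lfloor(p-e)/2\rfloor=p+2\lfloor q/2\rfloor .
\]

\emph{Case 3: $e>s$.} Letting $c\to\infty$ in \eqref{eq:landau} shows that $s\geq1$. Write $e=cs+f$ with $c\geq1$ and $0\leq f<s$. Take $s-f$ copies of the block of Lemma~\ref{lem:cm} with parameter $c$, and $f$ copies with parameter $c+1$. Their sum has pattern $(p_0,\,p_0+e,\,s)$, where
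\[
p_0=sc^2+f(2c+1)=(2c+1)e-c(c+1)s .
\]
By \eqref{eq:landau}, $p_0\leq p$. Adding $p-p_0$ copies of $(1,1,0)$ gives $(p,q,s)$.
\end{proof}

\begin{corollary}[infinitely many inequalities are needed]
For every $k\geq3$, the closed convex cone generated by the patterns $(r_1,\dots,r_k)$, over all dimensions $n$, is not polyhedral.
\end{corollary}

\begin{proof}
Let $k=3$. The slice $s=1$ of the cone lies under the graph of the strictly concave function $p+\sqrt p$. It touches this graph at every point $(c^2,c^2+c)$ with $c\geq1$, so it has infinitely many extreme points. If the cone for some $k>3$ were polyhedral, then its projection to the first three coordinates would be polyhedral, hence closed, and would equal the cone for $k=3$.
\end{proof}

\subsection{Approximate-rank generalization}

Learned matrices have low rank only approximately. Since Theorem~\ref{thm:main} does not involve $n$, a compactness argument extends it to this setting, again uniformly in $n$. The argument gives no explicit value of the tolerance $\delta$.

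\begin{theorem}[dimension-free stability]
Fix $r,m\geq1$, $\epsilon>0$, and a connected open set $\Omega\subseteq\C$ that contains $[0,1]$. There is a $\delta>0$ such that the following holds for every $n$. Let $L:\Omega\to\C^{n\times n}$ be holomorphic and real on $[0,1]$, with $\|L\|_F\leq1$ on $\Omega$. Suppose that for every $t\in[0,1]$, the matrices $L(t)$ and $L^{(m)}(t)$ are within Frobenius distance $\delta$ of real matrices of rank at most $r$ and $m$, respectively. Then there is an $\widetilde L$ with $\phi(\widetilde L)\leq\beta(r,m)$ and $\|L-\widetilde L\|_F\leq\epsilon$ on $[0,1]$.
\end{theorem}

\begin{proof}
Suppose not. For each $\nu\geq1$, let $F_\nu$ be a counterexample for $\delta=1/\nu$, of size $n_\nu$. Enumerate the rationals in $[0,1]$ as $t_1,t_2,\dots$, and fix an approximant of rank at most $r$ to each $F_\nu(t_j)$. Apply Gram--Schmidt to the column spaces of these approximants in order, and likewise to their row spaces. After constant orthogonal changes of basis, the $j$-th approximant is then supported in the top-left $rj\times rj$ corner, for every $j$.

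Pad $F_\nu$ with zeros, and regard it as a function into the Hilbert space of square-summable infinite matrices. For fixed $j$, the values $F_\nu(t_j)$ are bounded and lie within $1/\nu$ of a fixed finite-dimensional space. So a diagonal subsequence converges at every $t_j$. We now use the vector-valued Vitali theorem \cite{an00}: a bounded sequence of Banach-space-valued holomorphic functions on $\Omega$ that converges on a set with an accumulation point in $\Omega$ converges locally uniformly. Let $F$ be the limit. The derivatives converge as well, by Cauchy's formula.

Let $\pi_N$ be truncation to the top-left $N\times N$ corner. On $[0,1]$, the values of $\pi_NF$ and $\pi_NF^{(m)}$ are limits of matrices of rank at most $r$ and $m$. Theorem~\ref{thm:main} gives $\phi(\pi_NF)\leq\beta(r,m)$ for every $N$. Since $F([0,1])$ is compact, we can fix $N$ with $\|F-\pi_NF\|_F\leq\epsilon/2$ on $[0,1]$. Truncation increases neither the frozen rank nor the norm. So for large $\nu$ in the subsequence, $\widetilde L=\pi_{n_\nu}\pi_NF$ has frozen rank at most $\beta(r,m)$ and is within $\epsilon$ of $F_\nu$ on $[0,1]$. This is a contradiction.
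\end{proof}

\end{document}
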